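\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{algorithm}{Algorithm}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{definition}{Definition}[section]
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\range}{\operatorname{range}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\pf}[1]{\medskip\noindent{\bf Proof of #1:}}
\newcommand{\Q}{{\bf Q.E.D.}}

\title{The Optimal Convergence Rate per Pass for Low-Rank Approximation of Matrices with Rapidly Decaying Singular Values}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When a matrix is too large to be kept in memory, the cost of its rank-$k$ approximation is measured in passes over the data. Randomized subspace iteration stores $O(\ell)$ vectors of length $n$ and reduces the error by a factor of about $(\sigma_\ell/\sigma_k)^2$ per pass. We determine how far this can be improved by arbitrary randomized algorithms that read the rows in a fixed order. Suppose that $\sigma_j\le\tau_j\sigma_k$ for a profile $\tau_j$ that decays at least like $1/j$. Then the best possible factor per pass is
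\[ \tau_\ell^2\,(\ell/n)^{1/4}. \]
We give an algorithm with this rate and an unconditional lower bound. The two agree up to a constant factor per pass, six passes, a prefactor $\sqrt n$, and a factor in the memory that is polynomial in the number of passes and the word length. Random bits and local computation are not charged. For fixed $k$, decay $j^{-T}$ with $T\ge1$, and accuracy $n^{-\gamma}$, this determines the optimal number of passes to within an additive constant. With nearly linear memory that number is $4\gamma+O(1)$, whereas no constant number of passes suffices for subspace iteration or any block Krylov method.
\end{abstract}

\noindent{\bf key words:} low-rank approximation, randomized algorithms, subspace iteration, data streams, lower bounds.

\section{Introduction}\label{Sec:Intro}
Much of the appeal of randomized algorithms for low-rank approximation is that they look at the matrix only a few times~\cite{HMT}. They work best when the singular values decay rapidly, since a few extra columns in the start matrix then speed up every iteration. In this paper we ask how quickly \emph{any} algorithm with a given amount of memory can converge on such matrices.

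Let $A$ be a real $m\times n$ matrix with singular values $\sigma_1\ge\sigma_2\ge\cdots$ and rank-$k$ truncated SVD $A_k$. An $n\times k$ matrix $Z$ with orthonormal columns defines the approximation $AZZ^T$. We measure its quality by
\begin{equation}\label{Eqn:eta}
\eta(A,Z)^2=\|A-AZZ^T\|_F^2-\|A-A_k\|_F^2=\sum_{j=1}^k\left(\sigma_j^2-\sigma_j(AZ)^2\right).
\end{equation}
Each term of the sum is non-negative. Hence $\eta\le\varepsilon\sigma_k$ means that the $k$ leading singular values of $AZ$ have relative error at most $\varepsilon^2$. By the Reverse Eckart and Young Theorem of Gu~\cite[Thm.~3.4]{Gu}, it also means that $\|A-AZZ^T\|_2^2\le\sigma_{k+1}^2+\varepsilon^2\sigma_k^2$.

Gu~\cite[Thm.~5.8]{Gu} proved that $q$ steps of randomized subspace iteration with $2\ell$ columns achieve, with high probability,
\begin{equation}\label{Eqn:Gu}
\eta\le C\sqrt{kn/\ell}\;\sigma_\ell\left(\sigma_\ell/\sigma_k\right)^{2q}.
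\end{equation}
One step is one multiplication by $A^TA$, and so takes one pass over the rows. Gu singled out the choice of $q$ and $\ell$ as an open issue, and examined it under the decay model
\begin{equation}\label{Eqn:Model}
\sigma_j/\sigma_k\le\alpha\,(k/j)^T\quad\mbox{for } j>k,\qquad \alpha\ge1,\quad T\ge1.
\end{equation}
Behind this lies a more basic question: is (\ref{Eqn:Gu}) the right exchange rate between memory and passes? To make it precise we use the standard streaming model, as in~\cite{DKS}.

\begin{definition}\label{Def:Model}
A \emph{$p$-pass algorithm with $S$ bits of memory} reads the rows of $A$ from first to last, $p$ times. After each row it replaces its $S$-bit state by an arbitrary measurable function of that state, the row, the position in the stream and a random seed. The seed is not charged to the memory. The output $Z$ is a function of the final state and the seed.
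\end{definition}

\begin{definition}
A \emph{profile} is a sequence $1\ge\tau_{k+1}\ge\cdots\ge\tau_n>0$. The class $\mathcal A(\tau,w)$ consists of the integer matrices with $n$ columns and entries at most $2^w$ in modulus such that $\sigma_k\ge1$ and $\sigma_j\le\tau_j\sigma_k$ for all $j>k$. We put
\[ \rho_\ell=\tau_\ell^2\,(\ell/n)^{1/4}. \]
\end{definition}

Throughout, $C$ and $c$ are positive absolute constants that may change from line to line. Our two main results say that $\rho_\ell$ is the optimal convergence factor per pass when the memory holds about $\ell$ vectors.

\begin{theorem}\label{Thm:Upper}
Let $k<\ell\le n$ and $2^w\ge mn/\tau_\ell$, and assume that $j\tau_j\le\ell\tau_\ell$ for all $j\ge\ell$. Let $p\ge6$ be such that
\[ \varepsilon:=\sqrt n\,\rho_\ell^{\,p-5}\le1. \]
There is a $p$-pass algorithm with $C(pw)^4\,n\ell$ bits of memory which, for every $m\times n$ matrix $A\in\mathcal A(\tau,w)$, achieves $\eta(A,Z)\le\varepsilon\sigma_k$ with probability at least $9/10$.
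\end{theorem}

\begin{theorem}\label{Thm:Lower}
Let $\tau$ be any profile, and let $2k\le\ell\le n/2$, $\;n\le S\le c\,n\ell/p^5$ and $w\ge Cp\log(n/\tau_\ell)$. For every $p$-pass algorithm with $S$ bits of memory there is an $n\times n$ matrix $A\in\mathcal A(\tau,w)$ on which
\[ \eta(A,Z)>(c\rho_\ell)^{p+1}\sigma_k \]
with probability more than $1/3$.
\end{theorem}

The factor $(\ell/n)^{1/4}$ is out of reach of the classical methods. By a \emph{block method} of width $b$ and word length $w'$ we mean an algorithm that learns about $A$ only through one product $A^TAX$ per pass, accumulated row by row in $w'$-bit words. Here $X$ has $b$ columns and may depend on the seed and on all earlier products. Subspace iteration and block Krylov methods, with or without restarts, are of this kind.

\begin{theorem}\label{Thm:Block}
Let $b\ge k$, $\;\ell'=\lceil Cp^6bw'\rceil\le n$ and $w\ge Cp\log(n/\tau_{\ell'})$. For every $p$-pass block method of width $b$ and word length $w'$ there is an $n\times n$ matrix $A\in\mathcal A(\tau,w)$ on which $\eta(A,Z)>(c\tau_{\ell'}^2)^{p+1}\sigma_k$ with probability more than $1/3$.
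\end{theorem}

\begin{corollary}\label{Cor:Power}
Fix $k$, $\alpha$ and $T$ in (\ref{Eqn:Model}), and fix $0\le a<1$ and $\gamma>0$. Let $m=n$, $w=\lceil\log^2n\rceil$, $\tau_j=\min(1,\alpha(k/j)^T)$, and
\[ \kappa=2Ta+\frac{1-a}{4}. \]
Consider the task of achieving $\eta\le n^{-\gamma}\sigma_k$ with probability $2/3$ on all of $\mathcal A(\tau,w)$, with $n^{1+a+o(1)}$ bits of memory. For large $n$, at least $\gamma/\kappa-1$ passes are necessary and $\gamma/\kappa+8$ passes are sufficient. A block method with $bw'\le n^{a+o(1)}$ needs at least $\gamma/(2Ta)-1$ passes if $a>0$, and more than any constant number if $a=0$.
\end{corollary}

Earlier lower bounds mostly restrict the way in which the matrix is accessed. For matrix--vector products see~\cite{SER,BN,Zhang}. These works show that block Krylov iteration~\cite{MM} is optimal or nearly so in the worst case. Kacham and Woodruff~\cite{KW} allow $S$ arbitrary linear measurements per round and prove a bound of $\Omega(\log(n^2/S)/\log\log n)$ rounds, which nearly matches (\ref{Eqn:Gu}). Their hard matrix has a flat spectrum. For unrestricted algorithms there are quadratic memory bounds for a single pass, for null vectors~\cite{DKS} and for the leading eigenvector~\cite{PX}. None of these results describes the convergence over many passes of unrestricted algorithms on decaying spectra.

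On the algorithmic side, Frequent Directions~\cite{FD} and the sketches of Boutsidis, Woodruff and Zhong~\cite{BWZ} use one or two passes, but their memory grows polynomially in $1/\varepsilon$. Several ingredients of our method are known. Compressing a matrix on both sides to save memory appears in~\cite{BWZ}. Iterative refinement with sketched preconditioners appears in~\cite{PW,WLMKS,FTU,DMY}, and rational filters for eigenspaces in~\cite{SS,Polizzi}. The two ingredients that give the sharp rate are a sketch whose width is graded to the decay, and a two-step recurrence that applies the preconditioner without spending a pass on it. Our lower bound follows the outline of pointer chasing arguments~\cite{NW,GM}; chains of matrices over $\mathbb F_2$ were treated in~\cite{LLJR}. Here we need a real version that loses only a constant factor per link.

Our conclusions are as follows.
\begin{itemize}
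\item The dimension ratio $n/\ell$ enters (\ref{Eqn:Gu}) as a loss. For rapidly decaying singular values it can be turned into a gain in every pass.
\item That gain is $(\ell/n)^{1/4}$. Neither this exponent nor Gu's exponent $2$ of $\tau_\ell$ can be improved.
\end{itemize}

Section~\ref{Sec:Alg} presents the algorithms and Section~\ref{Sec:Setup} lists the known results that we use. Sections~\ref{Sec:Det} and~\ref{Sec:Stat} prove Theorem~\ref{Thm:Upper}. Section~\ref{Sec:Lower} proves the lower bounds and the corollary, and Section~\ref{Sec:Conc} discusses what remains open.

\section{Algorithms}\label{Sec:Alg}
Write $M=A^TA$, with eigenvalues $\lambda_j=\sigma_j^2$. Let $V_r$ be the matrix of its $r$ leading eigenvectors. We assume for now that $M$ is positive definite; Section~\ref{Sec:Proof} arranges this by a tiny shift. A \emph{sign matrix} has independent uniform $\pm1$ entries. Sign matrices are regenerated from the seed when needed. For known $X$ and $Y$, the product $X^TMY$ can be accumulated in one pass, in space proportional to its own size.

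\subsection{The Graded Sketch}
Given a block size $h<n$, put $h_i=2^ih$ and let $\iota$ be the least index with $h_\iota\ge\sqrt{nh}$. Set
\[ s=h_\iota<2\sqrt{nh},\qquad s_i=\lceil nh/h_i\rceil. \]

\begin{algorithm}\label{Alg:Sketch}{\bf Graded Sketch} (two passes)

\noindent{\bf Input:} $A$ and $h$. \quad {\bf Output:} $O(nh\log n)$ numbers.
\begin{enumerate}
\item Draw independent sign matrices $\Omega$ of size $n\times s$, and $\Psi_i$ of size $n\times s_i$ for $1\le i\le\iota$. Let $\Omega_i$ consist of the first $h_i$ columns of $\Omega$.
\item In the first pass compute $M\Omega_0$, $\;\Omega^TM\Omega$, and $\Omega_i^TM\Psi_i$ for $1\le i\le\iota$.
\item In the second pass compute $M^2\Omega_0$.
\end{enumerate}
\end{algorithm}

This sketch describes a randomized range finder with $s\gg h$ columns, whose output is too large to be stored. Suppose that $\Omega$ has full rank, and let $\Omega^TM\Omega=LL^T$ be the Cholesky factorization. Define
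\[ Q=A\Omega L^{-T},\qquad B=Q^TA=L^{-1}\Omega^TM. \]
The columns of $Q$ are orthonormal, and the first $h_i$ of them span $\range(A\Omega_i)$. Split $Q=(Q_0,\,Q_+)$ after column $h$. Let $B_0=Q_0^TA$ and $B_+=Q_+^TA$. For $i\ge1$, let $B_i$ consist of rows $h_{i-1}+1,\dots,h_i$ of $B$. Let $\Phi$ consist of the last $s-h$ columns of $\Omega L^{-T}$, and put
\begin{equation}\label{Eqn:Aplus}
A_+=(I-Q_0Q_0^T)A,\qquad R=A_+^TA_+=M-B_0^TB_0,\qquad\mbox{so that}\quad A_+\Phi=Q_+.
\end{equation}
Since $L$ is lower triangular, the sketch and the seed determine $\Phi$, $B_0$, $B_+B_0^T$, and $B_i\Psi_j$ for $i\le j$. They therefore determine the symmetric block matrix $\widehat G$ with blocks
\begin{equation}\label{Eqn:Ghat}
\widehat G_{ij}=\frac1{s_j}\,(B_i\Psi_j)(B_j\Psi_j)^T,\qquad 1\le i\le j\le\iota.
\end{equation}
This is our estimate of $B_+B_+^T$. The few large rows of $B_+$ receive a wide sketch, and the many small rows a narrow one.

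\subsection{Shifted Linear Systems}
For a complex shift $z\notin[0,\infty)$ define
\begin{equation}\label{Eqn:DW}
D=(zI-B_0^TB_0)^{-1},\qquad
W=\frac1z\left(\widehat G+B_+B_0^T\,(zI-B_0B_0^T)^{-1}B_0B_+^T\right).
\end{equation}
Both can be applied from the sketch, without access to $A$. By (\ref{Eqn:Aplus}), a multiplication by $R$ takes one pass.

\begin{algorithm}\label{Alg:Solve}{\bf Delayed Refinement} ($q$ passes)

\noindent{\bf Input:} the sketch, $z$, $q$ and an $n\times h$ matrix $Y$. \quad {\bf Output:} an approximation to $(zI-M)^{-1}Y$.
\begin{enumerate}
\item Set $u_1=g_1=DY$.
\item For $t=1,\dots,q$, compute $Ru_t$ and $Rg_t$ in a single pass, and set
\[ g_{t+1}=(D-\Phi W\Phi^T)\,Ru_t,\qquad u_{t+1}=g_{t+1}+\Phi W(I-W)^{-1}\Phi^T\,Rg_t. \]
\item Return $DY+D\sum_{t=1}^qRu_t$.
\end{enumerate}
\end{algorithm}

\begin{remark}
The preconditioner involves $Q_+$, which is not stored. Ordinary iterative refinement would spend every second pass on applying it. Algorithm~\ref{Alg:Solve} lets that correction arrive one pass late instead.
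\end{remark}

\subsection{Low-Rank Approximation}
For $\zeta>0$ and an integer $\nu\ge2$, let $z_1,\dots,z_\nu$ be the roots of $z^\nu=-\zeta^\nu$. We use the filter
\begin{equation}\label{Eqn:Filter}
\varphi(x)=\frac{x^\nu}{x^\nu+\zeta^\nu}=1-\frac1\nu\sum_{i=1}^\nu\frac{z_i}{z_i-x}.
\end{equation}

\begin{algorithm}\label{Alg:Main}{\bf Rank-$k$ Approximation} ($q+4$ passes)

\noindent{\bf Input:} $A$ and integers $k,h,\nu,q$. \quad {\bf Output:} $Z$.
\begin{enumerate}
\item Run Algorithm~\ref{Alg:Sketch} and set $\zeta=\sigma_k(B_0)^2/2$.
\item Run Algorithm~\ref{Alg:Solve} with $Y=\Omega_0$ for all the shifts $z_i$ in the same $q$ passes. Call the results $X_i$.
\item Let $X$ be the real part of $\Omega_0-\nu^{-1}\sum_iz_iX_i$.
\item Compute $MX$ and $M^2X$ in two passes.
\item Return the $k$ leading Ritz vectors of $M$ in $\range(MX)$.
\end{enumerate}
\end{algorithm}

\section{Setup}\label{Sec:Setup}
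We need two known results for the upper bound. The first is \cite[Thm.~3.5]{Gu} applied to $A^T$.

\begin{theorem}[Gu]\label{Thm:Ritz}
Let $P$ be the orthogonal projector onto a subspace of $\RR^n$ of dimension at least $k$. Let $Z$ consist of the $k$ leading Ritz vectors of $M$ in that subspace. Then $\eta(A,Z)\le\|A_k(I-P)\|_F$.
\end{theorem}

The second is the covariance estimate for subgaussian vectors; see \cite[Thm.~9]{KL} and \cite[\S9.2]{Ver}.

\begin{theorem}[Koltchinskii and Lounici]\label{Thm:Cov}
Let $X$ be a fixed matrix with $\|X\|_2\le\mu$ and $\|X\|_F^2\le r\mu^2$, where $r\ge1$. Let $\Psi$ be a sign matrix with $b$ columns. With probability at least $1-2e^{-r}$,
\[ \left\|\frac1bX\Psi\Psi^TX^T-XX^T\right\|_2\le C\mu^2\left(\sqrt{\frac rb}+\frac rb\right). \]
\end{theorem}

For the lower bound we use Wedin's perturbation theorem for singular subspaces~\cite{Wedin}. We also use the bound
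\begin{equation}\label{Eqn:Gauss}
\PP\left\{\|G\|_2>\sqrt a+\sqrt b+t\right\}\le 2e^{-t^2/2}
\end{equation}
for a $b\times a$ standard Gaussian matrix $G$; see~\cite[\S10]{HMT}.

\section{Deterministic Analysis}\label{Sec:Det}
\begin{theorem}\label{Thm:Solve}
Let $\Delta=\dist(z,[0,\infty))>0$. Suppose that $0<\delta\le\theta\le1/14$ satisfy
\[ \|A_+\|_2^2\le\theta\Delta,\qquad
\|\widehat G-B_+B_+^T\|_2+2\|A_+\|_2\,\|(I-QQ^T)A\|_2\le\delta\Delta. \]
Then for $q\ge1$ the output of Algorithm~\ref{Alg:Solve} differs from $(zI-M)^{-1}Y$, in the $2$-norm, by at most
\[ \varrho^{\,q-1}\,\|Y\|_2/\Delta,\qquad\mbox{where}\quad\varrho=3\sqrt{\delta\theta}. \]
\end{theorem}

\begin{remark}
In our application $\theta$ is about $\tau_\ell^2$ and $\delta$ is about $\tau_\ell^2\sqrt{\ell/n}$. Their geometric mean is $\rho_\ell$.
\end{remark}

\pf{Theorem~\ref{Thm:Solve}}
We have $\|D\|_2\le1/\Delta$ and $|z|\ge\Delta$. Put $\Gamma=A_+DA_+^T$, so that $\|\Gamma\|_2\le\theta$. Since $zI-M=D^{-1}-A_+^TA_+$, the Woodbury formula gives
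\begin{equation}\label{Eqn:Wood}
(zI-M)^{-1}Y=DY+DA_+^T(I-\Gamma)^{-1}A_+DY.
\end{equation}

We first compare $\Gamma$ with $\widetilde\Gamma=Q_+WQ_+^T$. From
\[ D=z^{-1}\left(I+B_0^T(zI-B_0B_0^T)^{-1}B_0\right) \]
and (\ref{Eqn:DW}) we get $W-B_+DB_+^T=z^{-1}(\widehat G-B_+B_+^T)$. With $P=Q_+Q_+^T$ we also have
\[ P\Gamma P=Q_+B_+DB_+^TQ_+^T,\qquad \Gamma-P\Gamma P=(I-P)\Gamma+P\Gamma(I-P), \]
and $(I-P)A_+=(I-QQ^T)A$. Hence $E=\Gamma-\widetilde\Gamma$ satisfies $\|E\|_2\le\delta$. In particular $\|W\|_2\le2\theta\le1/2$, and
\[ F=(I-\widetilde\Gamma)^{-1}-I=Q_+W(I-W)^{-1}Q_+^T \]
satisfies $\|F\|_2\le4\theta$.

Now put $a_t=A_+g_t$ and $y_t=A_+u_t$, with $a_0=0$, and continue the recurrence for all $t$. Because $A_+\Phi=Q_+$ and $R=A_+^TA_+$, Step 2 becomes
\[ a_{t+1}=Ey_t,\qquad y_t=a_t+Fa_{t-1}. \]
Thus $\|a_{t+1}\|_2\le\delta\|a_t\|_2+4\delta\theta\|a_{t-1}\|_2$. Since $\delta\varrho+4\delta\theta\le7\delta\theta\le\varrho^2$, induction gives $\|a_t\|_2\le\varrho^{t-1}\|a_1\|_2$. As $\varrho+4\theta\le1/2$, it follows that
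\[ \sum_{t>q}\|y_t\|_2\le(\varrho+4\theta)\frac{\varrho^{q-1}}{1-\varrho}\|a_1\|_2\le\varrho^{q-1}\|a_1\|_2. \]
The sum $y=\sum_{t\ge1}y_t$ satisfies $y=(I+F)(a_1+Ey)$, that is, $(I-\Gamma)y=a_1=A_+DY$. By (\ref{Eqn:Wood}), the error of the output is $DA_+^T\sum_{t>q}y_t$. Its norm is at most
\[ \|D\|_2^2\|A_+\|_2^2\,\varrho^{q-1}\|Y\|_2\le\varrho^{q-1}\|Y\|_2/\Delta.\qquad\mbox{\Q} \]

The last multiplication by $M$ makes the final error independent of $\sigma_1/\sigma_k$. The proof uses a basis of the kind introduced in \cite[\S4.1]{Gu}.

\begin{lemma}\label{Lem:Extract}
Suppose that $\|XU-V_k\|_2\le\varepsilon_1\le1/2$ for some matrix $U$. Then the $k$ leading Ritz vectors $Z$ of $M$ in $\range(MX)$ satisfy $\eta(A,Z)\le2\sqrt k\,\varepsilon_1\sigma_k$.
\end{lemma}

\pf{Lemma~\ref{Lem:Extract}}
Write $M=V_k\Sigma_k^2V_k^T+V_\perp\Sigma_\perp^2V_\perp^T$. The matrix $V_k^TXU$ has an inverse of norm at most $2$. Hence $\range(X)$ contains the columns of $V_k+V_\perp\Xi$ for some $\Xi$ with $\|\Xi\|_2\le2\varepsilon_1$. Then $\range(MX)$ contains those of $V_k+V_\perp\Sigma_\perp^2\Xi\Sigma_k^{-2}$. The projector $P$ onto $\range(MX)$ therefore satisfies
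\[ \|A_k(I-P)\|_F=\|(I-P)V_k\Sigma_k\|_F\le\|\Sigma_\perp^2\Xi\Sigma_k^{-1}\|_F\le2\sqrt k\,\varepsilon_1\sigma_k. \]
Now apply Theorem~\ref{Thm:Ritz}. \Q

\section{Statistical Analysis}\label{Sec:Stat}
\subsection{Accuracy of the Graded Sketch}
\begin{theorem}\label{Thm:Sketch}
There is an absolute constant $C_0$ with the following property. Let $C\max(\ell,\log n)\le h\le cn$, and suppose that $\sigma_j\le\widehat\sigma h/j$ for all $j\ge\ell$. Put $r=\lfloor h/C_0\rfloor\ge\ell$. With probability at least $9/10$, all of the following hold:
\begin{align}
&\sqrt n/2\le\sigma_s(\Omega)\le\|\Omega\|_2\le2\sqrt n,\qquad \sigma_r(V_r^T\Omega_0)\ge\sqrt h/2,\label{Eqn:S1}\\
&\|A_+\|_2\le C\widehat\sigma,\qquad\|(I-QQ^T)A\|_2\le C\widehat\sigma\sqrt{h/n},\label{Eqn:S2}\\
&\|\widehat G-B_+B_+^T\|_2\le C\widehat\sigma^2\sqrt{h/n}\,\log n.\label{Eqn:S3}
\end{align}
\end{theorem}

\begin{remark}
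A single sketch of $B_+$ that fits in the memory has about $\sqrt{nh}$ columns. It would give only $(h/n)^{1/4}$ in (\ref{Eqn:S3}). The grading squares this factor.
\end{remark}

\pf{Theorem~\ref{Thm:Sketch}}
We apply Theorem~\ref{Thm:Cov} $O(\log n)$ times, each time with exception probability at most $2e^{-r}$. The total is less than $1/10$. The bounds on the singular values of $\Omega$ follow by taking $X=I_s$ and $\Psi=\Omega^T$, since $s/n$ is small.

Fix $0\le i\le\iota$ and let $r_i=\lfloor h_i/C_0\rfloor$. For large $C_0$, Theorem~\ref{Thm:Cov} with $X=V_{r_i}^T$ shows that the smallest singular value of $\Theta=V_{r_i}^T\Omega_i$ is at least $\sqrt{h_i}/2$. For $i=0$ this completes (\ref{Eqn:S1}).

Let $A'=A-A_{r_i}$ and $\mu=\widehat\sigma h/r_i$. The decay assumption gives $\|A'\|_2\le\mu$ and $\|A'\|_F^2\le r_i\mu^2$. Hence $\|A'\Omega_i\|_2\le C\mu\sqrt{h_i}$ by Theorem~\ref{Thm:Cov}. Since
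\[ A-A\Omega_i\Theta^\dagger V_{r_i}^T=A'-A'\Omega_i\Theta^\dagger V_{r_i}^T, \]
the projector $P_i$ onto $\range(A\Omega_i)$ satisfies
\begin{equation}\label{Eqn:Range}
\|(I-P_i)A\|_2\le C\mu\le C\widehat\sigma\,2^{-i}.
\end{equation}
The cases $i=0$ and $i=\iota$ give (\ref{Eqn:S2}), because $2^{-\iota}\le\sqrt{h/n}$.

For $i\ge1$, the columns of $Q$ that define $B_i$ are orthogonal to $\range(P_{i-1})$. So (\ref{Eqn:Range}) gives $\|B_i\|_2\le C\widehat\sigma2^{-i}$. Now condition on $\Omega$. Apply Theorem~\ref{Thm:Cov} to $\Psi_j$ and an orthonormal basis of the joint row space of $B_1,\dots,B_j$, which has dimension at most $h_j$. We have $\sqrt{h_j/s_j}\le2^j\sqrt{h/n}\le2$. Therefore, for $i\le j$,
\[ \|\widehat G_{ij}-B_iB_j^T\|_2\le C\,2^j\sqrt{h/n}\;\|B_i\|_2\|B_j\|_2\le C\widehat\sigma^2\,2^{-i}\sqrt{h/n}. \]
Summing over the blocks gives (\ref{Eqn:S3}), as $\iota\le C\log n$. \Q

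\subsection{The Upper Bound}\label{Sec:Proof}
\pf{Theorem~\ref{Thm:Upper}}
Set $\nu=3pw$, $\;q=p-4$ and $h=C_1\nu^2\ell$, where $C_1$ is a large integer constant. If $h>cn$, we store $M$ exactly in one pass. This takes $O(n^2w)$ bits, which is within the budget. So assume that $h\le cn$.

Append the rows of $2^{-w}I$ to $A$. This adds $2^{-2w}I$ to $M$. It leaves $\eta$ unchanged, by (\ref{Eqn:eta}), and increases $\sigma_k$ by a factor of at most $\sqrt2$. Since $2^{-w}\le\tau_\ell/n$, the new matrix satisfies the hypothesis of Theorem~\ref{Thm:Sketch} with $\widehat\sigma=2\tau_\ell\sigma_k\ell/h$. We run Algorithm~\ref{Alg:Main} on it and assume (\ref{Eqn:S1})--(\ref{Eqn:S3}).

\emph{The shifts.} For large $C_1$ we have $\|R\|_2\le C\widehat\sigma^2\le\lambda_k/2$. By Weyl's inequality, $\lambda_k/4\le\zeta\le\lambda_k/2$. Thus every shift has
\[ \Delta\ge\zeta\sin(\pi/\nu)\ge2\zeta/\nu\ge\lambda_k/(2\nu). \]
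By (\ref{Eqn:S2}) and (\ref{Eqn:S3}), Theorem~\ref{Thm:Solve} applies with
\[ \theta=C\nu\log n\,(\tau_\ell\ell/h)^2\le1/14,\qquad\delta=\theta\sqrt{h/n}. \]
Since $\log n\le\nu$, its convergence factor is
\[ \varrho=3C\nu\log n\,(\ell/h)^{7/4}\rho_\ell\le c_1\rho_\ell/\nu, \]
where $c_1$ can be made as small as we like by increasing $C_1$. As $q-1=p-5\ge1$, formula (\ref{Eqn:Filter}) gives
\begin{equation}\label{Eqn:Xerr}
\|X-\varphi(M)\Omega_0\|_2\le\nu\varrho^{\,p-5}\|\Omega_0\|_2\le2c_1\varepsilon.
\end{equation}

\emph{The filter.} For $j\le k$ we have $\varphi(\lambda_j)\ge1/2$. For $j>r$ we have $\lambda_j\le C\widehat\sigma^2\le\zeta/2$, so $\varphi(\lambda_j)\le2^{-\nu}$. Moreover $\rho_\ell\ge2^{-2w}$, so $2^{-\nu}\le\rho_\ell^{\,p}/n\le c_1\rho_\ell^{\,p-5}$. Let $U$ consist of the first $k$ columns of $(V_r^T\Omega_0)^\dagger$, with column $j$ divided by $\varphi(\lambda_j)$. Then $\|U\|_2\le4/\sqrt h$ and
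\[ \varphi(M)\Omega_0U=V_k+\varphi(M)(I-V_rV_r^T)\Omega_0U. \]
Together with (\ref{Eqn:Xerr}), this gives $\|XU-V_k\|_2\le16c_1\varepsilon/\sqrt h$. For small $c_1$, Lemma~\ref{Lem:Extract} yields $\eta\le\varepsilon\sigma_k$. This remains true if the right side of (\ref{Eqn:Xerr}) is doubled.

\emph{Memory and precision.} The output of Algorithm~\ref{Alg:Sketch} and its partial sums consist of dyadic numbers with $O(w)$ bits, and are stored exactly. The matrices $\Phi,D,W,B_0$ are functions of these data and the seed, so they need no further memory.

For each shift, Algorithm~\ref{Alg:Solve} is a linear recurrence on $O(1)$ matrices of size $n\times h$. Its coefficient matrices have norm $2^{O(w)}$: indeed $\|\Phi\|_2\le4\cdot2^w$ by (\ref{Eqn:S1}), $\|D\|_2\le2\nu\le2n$, $\|W\|_2\le1/2$ and $\|R\|_2\le\|M\|_2$. Over $q$ steps, both the size of the iterates and the amplification of a rounding error are therefore at most $2^{O(pw)}$. So if the iterates and $X$ are rounded to fixed-point words of $O(pw)$ bits, the bound (\ref{Eqn:Xerr}) at most doubles. Products of such words with $M$ and $M^2$ are formed exactly. The total is $O(\nu\cdot nh\cdot pw)=O((pw)^4n\ell)$ bits. \Q

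\section{Lower Bounds}\label{Sec:Lower}
We hide a product of $J=p+1$ random matrices in a singular vector, and present its factors in reverse order.

\subsection{Gaussian Chains}
Fix integers $4\le d\le N$. Put $n_j=d$ for even $j$ and $n_j=N$ for odd $j$. For $1\le j\le J$, let $G_j$ be independent standard Gaussian matrices of size $n_j\times n_{j-1}$. Let $x_0$ be the first coordinate vector of $\RR^d$, and define
\[ x_j=G_jx_{j-1},\qquad r_j=\prod_{i=1}^j\frac{\sqrt{n_i}}{20}. \]

\begin{theorem}\label{Thm:Chain}
Suppose that a deterministic algorithm reads $G_J,G_{J-1},\dots,G_1$ in this order $p=J-1$ times. Suppose that it keeps $S$ bits between consecutive matrices, and finally outputs $\widehat x$. Then
\[ \PP\{\|\widehat x-x_J\|_2<r_J\}\le J\left(e^{-d/2}+2^{pS}e^{-dN/4}\right). \]
\end{theorem}

We need a small-ball estimate. Let $g$ be a Gaussian vector in $\RR^b$ with any mean and with covariance $t^2I$, where $t\ge r$. Let $\mathcal H$ be a subspace of codimension $b'\ge b/2$. Project $g$ onto $\mathcal H^\perp$, and multiply the maximum of its density by the volume of a ball. This gives
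\begin{equation}\label{Eqn:Ball}
\PP\{\dist(g,\mathcal H)<r\sqrt b/20\}\le\left(\frac{eb}{400b'}\right)^{b'/2}\le\left(\frac e{200}\right)^{b/4}\le e^{-b}.
\end{equation}

\begin{lemma}\label{Lem:Step}
Let $(x,\mathcal H')$ be a random pair, where $x\in\RR^a$ and $\mathcal H'$ is a subspace of $\RR^b$ of dimension at most $b/2$. Suppose that $\PP\{\dist(x,\mathcal H)<r\}\le\delta$ for every fixed subspace $\mathcal H$ of dimension at most $a/2$. Then the set $\mathcal B$ of $b\times a$ matrices $G$ for which
\[ \PP_{x,\mathcal H'}\{\dist(Gx,\mathcal H')<r\sqrt b/20\}\ge\delta+e^{-b/2} \]
has standard Gaussian measure at most $e^{-ab/4}$.
\end{lemma}

\pf{Lemma~\ref{Lem:Step}}
We may assume that $\delta<1$. Let $\mu$ denote Gaussian measure. Call a pair \emph{bad} for $G$ if $\dist(Gx,\mathcal H')<r\sqrt b/20$. Draw $m_0=\lfloor a/2\rfloor+1$ pairs $(x^{(i)},\mathcal H'^{(i)})$ in turn, independently of $G$. Each is drawn from the given law, conditioned on $x^{(i)}$ being at distance at least $r$ from the span of the earlier vectors. The conditioning event has probability at least $1-\delta$.

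If $G\in\mathcal B$, each new pair is bad with conditional probability at least $e^{-b/2}$. So all the pairs are bad with probability at least $e^{-bm_0/2}$.

Now fix the pairs and let $G$ be Gaussian. Given $Gx^{(1)},\dots,Gx^{(i-1)}$, the vector $Gx^{(i)}$ is Gaussian with covariance $t^2I$ for some $t\ge r$. By (\ref{Eqn:Ball}), all the pairs are bad with probability at most $e^{-bm_0}$. Fubini's theorem gives $\mu(\mathcal B)\le e^{-bm_0/2}\le e^{-ab/4}$. \Q

\pf{Theorem~\ref{Thm:Chain}}
Call the state after a reading of $G_i$ a \emph{message of $i$}. For $j\le p$, let $\Pi_j$ be the list of all messages produced before $G_j$ is read in pass $j$. Let $\Pi_J$ be the list of all messages.

A message of $i$ is a function of $G_i$ and the previous message. Hence each event $\{\Pi_j=\pi\}$ is a product set $\prod_i\mathcal R_i(\pi)$, and the $G_i$ are independent given this event. Define
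\[ \delta_j(\pi)=\sup_{\dim\mathcal H\le n_j/2}\PP\{\dist(x_j,\mathcal H)<r_j\mid\Pi_j=\pi\},\qquad\delta_j=\mathbb E\,\delta_j(\Pi_j). \]
The list $\Pi_1$ does not involve $G_1$, so $\delta_1\le e^{-d}$ by (\ref{Eqn:Ball}).

Let $j<J$, and assign a subspace $\mathcal H'$ of dimension at most $n_{j+1}/2$ to every value of $\Pi_{j+1}$. The messages in $\Pi_{j+1}$ but not in $\Pi_j$ are those of $j,\dots,1$ in pass $j$ and those of $J,\dots,j+2$ in pass $j+1$. None is a message of $j+1$. So, given $\Pi_j=\pi$, the pair $(x_j,\mathcal H')$ is a function of the matrices other than $G_{j+1}$, and is independent of $G_{j+1}$. The conditional density of $G_{j+1}$ with respect to Gaussian measure $\mu$ is at most $1/\mu(\mathcal R_{j+1}(\pi))$. Lemma~\ref{Lem:Step} gives
\[ \PP\{\dist(x_{j+1},\mathcal H')<r_{j+1}\mid\Pi_j=\pi\}\le\delta_j(\pi)+e^{-d/2}+\frac{e^{-dN/4}}{\mu(\mathcal R_{j+1}(\pi))}. \]

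The expectation of $1/\mu(\mathcal R_{j+1}(\Pi_j))$ is at most $\sum_\pi\prod_{i\ne j+1}\mu(\mathcal R_i(\pi))$. This is the expected number of lists that are consistent with the matrices other than $G_{j+1}$. Such a list is determined by its messages of $j+1$, so there are at most $2^{pS}$ of them. Taking the supremum over the assignments $\mathcal H'$, we obtain
\[ \delta_{j+1}\le\delta_j+e^{-d/2}+2^{pS}e^{-dN/4}. \]
Finally $\widehat x$ is a function of $\Pi_J$. Taking $\mathcal H$ to be its span shows that the probability in the theorem is at most $\delta_J$. \Q

\subsection{The Hard Matrices}
\begin{theorem}\label{Thm:General}
Let $J=p+1$ and $0<\tau_*\le1$. Suppose that
\[ C\log J\le d\le N,\qquad n':=k+(J+1)N\le n,\qquad w\ge Cp\log(n/\tau_*). \]
Consider a $p$-pass algorithm that uses $S\le c\,dN/J^3$ bits on matrices supported on the first $n'$ columns. There is an $n\times n$ integer matrix with this support, with entries at most $2^w$ in modulus, rank at most $k+Jd$, $\sigma_k\ge1$ and $\sigma_{k+1}\le\tau_*\sigma_k$, on which
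\[ \eta(A,Z)>\varepsilon\sigma_k,\qquad\varepsilon=\left(c\,\tau_*^2\,(d/N)^{1/4}\right)^{J}, \]
with probability more than $1/3$.
\end{theorem}

\begin{remark}
The chain alternates between $\RR^d$ and $\RR^N$. Each link costs the algorithm one pass and scales the vector by $\tau_*^2$. Each return to $\RR^d$ shrinks it by a further factor $\sqrt{d/N}$. This happens once in two passes, which explains the exponent $1/4$.
\end{remark}

\pf{Theorem~\ref{Thm:General}}
Suppose instead that $\eta\le\varepsilon\sigma_k$ with probability at least $2/3$ on every such matrix. We will use the algorithm to predict $x_J$.

\emph{Step 1: the construction.} Take column blocks $0,\dots,J$ of sizes $n_0,\dots,n_J$. For $1\le j\le J$, let $K_j$ have $d$ rows and be supported on column blocks $j-1$ and $j$. On these blocks it equals
\[ \left(I_d,\;\;G_j^T/\sqrt N\right)\quad\mbox{for odd }j,\qquad\left(G_j/\sqrt N,\;\;I_d\right)\quad\mbox{for even }j. \]
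Let $K$ be the stack of $K_J,\dots,K_1$, in this order. Let $\mathbf e$ be the first coordinate vector of block $0$. For $t\ge0$ define
\[ A(t)=\begin{pmatrix}0&\sqrt t\,K\\0&\mathbf e^T\\2I_{k-1}&0\end{pmatrix}, \]
padded with zeros to size $n\times n$. It has at most $k+Jd$ non-zero rows. On the column blocks its Gram matrix is
\[ M(t)=\mathbf e\mathbf e^T+tH,\qquad H=K^TK. \]
The matrix $H$ is block tridiagonal, with $H_{j,j-1}=G_j/\sqrt N$. Write $[v]_J$ for block $J$ of a vector $v$. Then
\begin{equation}\label{Eqn:Lead}
[H^i\mathbf e]_J=0\quad\mbox{for }i<J,\qquad[H^J\mathbf e]_J=N^{-J/2}x_J.
\end{equation}

Let $\mathcal E$ be the event that $\|G_j\|_2\le3\sqrt N$ for all $j$, and $\|G_{j+1}G_j\|_2\le9\sqrt{dN}$ for all odd $j<J$. For odd $j$, the restriction of $G_{j+1}$ to the range of $G_j$ is a $d\times d$ Gaussian matrix. So (\ref{Eqn:Gauss}) gives $\PP(\mathcal E)\ge1-4Je^{-d/2}\ge9/10$. We work on $\mathcal E$. There $\|K_j\|_2^2\le10$. Blocks $K_j$ of equal parity have disjoint supports, so $\|H\|_2\le20$.

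Put $\beta=(d/N)^{\lfloor J/2\rfloor/2}\ge(d/N)^{J/4}$, and note that
\begin{equation}\label{Eqn:Target}
N^{-J/2}r_J=20^{-J}\beta.
\end{equation}
The matrix $KK^T$ is block tridiagonal, and its blocks have norm at most $10$. For each of the $\lfloor J/2\rfloor$ odd indices $j<J$, the block $K_{j+1}K_j^T=G_{j+1}G_j/N$ has norm at most $9\sqrt{d/N}$. Expand $[H^i\mathbf e]_J=[K^T(KK^T)^{i-1}K\mathbf e]_J$ as a sum over at most $3^{i-1}$ walks from row block $1$ to row block $J$. Every walk uses all of the small blocks. Hence
\begin{equation}\label{Eqn:Walks}
\|[H^i\mathbf e]_J\|_2\le30^i\beta\quad\mbox{for all }i.
\end{equation}

\emph{Step 2: the singular vector.} Let $t$ be complex with $|t|\le1/120$, so that $\|tH\|_2\le1/6$. On the circle $|z-1|=1/2$ the resolvent of $M(t)$ has norm at most $3$. So $M(t)$ has one simple eigenvalue $\lambda(t)$ inside this circle. Its spectral projector $P(t)$ is analytic, and $\|P(t)\|_2\le3/2$. The vector $v=P(t)\mathbf e$ satisfies $(\lambda I-tH)v=(\mathbf e^Tv)\,\mathbf e$. Therefore
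\[ f(t):=[P(t)\mathbf e]_J=(\mathbf e^Tv)\sum_{i\ge J}\lambda^{-i-1}t^i\,[H^i\mathbf e]_J. \]
By (\ref{Eqn:Walks}), $\|f(t)\|_2\le3\beta$ on the whole disc. At $t=0$ we have $\lambda=\mathbf e^Tv=1$. By (\ref{Eqn:Lead}) and Cauchy's estimate, the Taylor coefficients of $f$ satisfy
\begin{equation}\label{Eqn:Taylor}
f_J=N^{-J/2}x_J,\qquad\|f_i\|_2\le3\beta\,120^i.
\end{equation}

\emph{Step 3: evaluating $f$.} Let $t_0=c_2\tau_*^2$, with $c_2$ a small constant, and let $0\le t\le t_0$. Then $1\le\sigma_k(A(t))\le2$ and $\sigma_{k+1}(A(t))^2\le20t_0$. The projector $V_kV_k^T$ of $A(t)$ maps $\mathbf e$ to $P(t)\mathbf e$.

Round the entries of $2^{w-1}A(t)$ to the nearest integers in $[-2^w,2^w]$. Zero entries stay zero. On the scale of $A(t)$, the perturbation has norm at most $n2^{-w}\le\varepsilon/100$. So the rounded matrix has the properties listed in the theorem, and even $\sigma_{k+1}\le\tau_*\sigma_k/2$. By Wedin's theorem, its projector $V_kV_k^T$ is within $\varepsilon$ of that of $A(t)$.

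For any matrix, expanding $\operatorname{trace}(Z^TMZ)$ in the eigenvectors of $M$ gives
\[ \eta^2\ge(\lambda_k-\lambda_{k+1})\,\|(I-V_kV_k^T)Z\|_F^2\ge(\lambda_k-\lambda_{k+1})\,\|ZZ^T-V_kV_k^T\|_2^2. \]
Thus a successful run on the rounded matrix yields a vector $[ZZ^T\mathbf e]_J$ within $3\varepsilon$ of $f(t)$. Make $O(\log J)$ independent runs, and select a result that is within $6\varepsilon$ of more than half of the results. With probability at least $1-1/(30J)$, this gives a vector $\widehat f(t)$ within $9\varepsilon$ of $f(t)$.

\emph{Step 4: extracting the coefficient.} Carry out Step 3 at the nodes $t^{(i)}=it_0/(2J)$, $0\le i\le2J$, all in the same $p$ passes. This takes $S'\le CJ^2S$ bits, and the rows of $K_j$ depend only on $G_j$.

Let $\omega_i$ be the coefficient of $t^J$ in the Lagrange polynomial of node $i$. In the variable $t/t_0$, the absolute values of the coefficients of that polynomial sum to at most $2^{2J}(2J)^{2J}/(i!\,(2J-i)!)$. Hence
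\[ \sum_i|\omega_i|\le(4e)^{2J}t_0^{-J}\le(120/t_0)^J. \]
By (\ref{Eqn:Taylor}), $f$ differs at each node from its Taylor polynomial of degree $2J$ by at most $3\beta(120t_0)^{2J}$. So when all the evaluations succeed,
\[ \Big\|\sum_i\omega_i\widehat f(t^{(i)})-N^{-J/2}x_J\Big\|_2\le9\varepsilon\,(120/t_0)^J+3\beta\,(120^3t_0)^J<20^{-J}\beta. \]
The last inequality holds if we choose first $c_2$, and then the constant in $\varepsilon$, small enough.

By (\ref{Eqn:Target}), we have predicted $x_J$ with error less than $r_J$, with probability at least $4/5$. Fix seeds for which this probability, now over the $G_j$ alone, is at least $4/5$. Since $pS'\le dN/8$, Theorem~\ref{Thm:Chain} bounds it by $2Je^{-d/2}<1/2$. This is a contradiction. \Q

\subsection{Consequences}
\pf{Theorem~\ref{Thm:Lower}}
Apply Theorem~\ref{Thm:General} with $\tau_*=\tau_\ell$, $\;d=\lfloor\ell/(2J)\rfloor$ and $N=\lfloor n/(4J)\rfloor$. The assumption on $S$ forces $\ell\ge p^5/c$, so $C\log J\le d\le N$. We also have $n'\le n$, $\;dN\ge n\ell/(32J^2)$ and $d/N\ge\ell/n$. The resulting matrix has rank at most $k+\ell/2\le\ell$. It therefore belongs to $\mathcal A(\tau,w)$. \Q

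\pf{Theorem~\ref{Thm:Block}}
Take $d=N=\lceil C'J^5bw'\rceil$ with $C'$ large, and $\tau_*=\tau_{\ell'}$. Choose the constant in $\ell'$ so that $n'\le\ell'$. On a matrix supported on $n'$ columns, every product and partial sum has at most $n'$ non-zero rows. The state of the block method then takes at most $n'pbw'\le c\,d^2/J^3$ bits. Now apply Theorem~\ref{Thm:General}. \Q

\pf{Corollary~\ref{Cor:Power}}
For $\ell=\lceil\max(n^a,2\alpha k)\rceil$, the profile satisfies the hypothesis of Theorem~\ref{Thm:Upper}, and $\rho_\ell=O(n^{-\kappa})$. So $p=\lfloor(\gamma+1/2)/\kappa\rfloor+6$ passes suffice for large $n$. This is at most $\gamma/\kappa+8$, because $\kappa\ge1/4$.

Conversely, fix $p$. Theorem~\ref{Thm:Lower} applies with some $\ell=n^{a+o(1)}$ and gives the error $n^{-\kappa(p+1)-o(1)}$. Hence $\kappa(p+1)\ge\gamma$ is necessary. In the same way, Theorem~\ref{Thm:Block} shows that a block method needs $2Ta(p+1)\ge\gamma$. \Q

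\section{Conclusions and Future Work}\label{Sec:Conc}
For singular values that decay at least like $1/j$, the best convergence factor per pass with memory for about $\ell$ vectors is $\tau_\ell^2(\ell/n)^{1/4}$. The first factor is that of randomized subspace iteration. The second comes from using the memory for a coarse description of a subspace much larger than any that could be stored.

Several questions remain. Our two bounds differ by a factor polynomial in $p$ and $w$ in the memory. This does not affect the exponents under power-law decay, but it matters under exponential decay. For profiles that decay more slowly than $1/j$ we have proved only the lower bound. That bound concerns algorithms that return a subspace, and does not cover those that return singular values alone. Finally, we have counted passes and memory only. The graded sketch takes more arithmetic than a step of subspace iteration, and we have neither analyzed nor tested Algorithm~\ref{Alg:Main} in ordinary floating point arithmetic.

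\end{document}
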